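# Unfolding Across Voids: Sharp Error Bounds for Connection-based Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Transport Unfolding (PTU) estimates a geodesic distance by unrolling a graph path into Euclidean space and measuring its chord. The known error bound is quadratic in the number of edges and can diverge as the sampling is refined. We prove that the error is $O(\kappa\lambda^2+h\lambda)$, where $h$ is the edge length, $\kappa$ bounds the sectional curvature, and $\lambda\ge h$ measures the root mean square deviation of the path from the geodesic. We show that no estimator has a better worst-case order. We also remove the assumption that Dijkstra's path stays near the geodesic, in two ways. For an arbitrary path, we compare the unrolled chord with the length of a geodesic, with the optimal constant. We then derive a computable error certificate, whose minimization attains the optimal rate whenever the graph contains a good path.

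## 1 Introduction

Many methods of nonlinear dimensionality reduction start from the geodesic distances between data points. These are hard to estimate when the sample has voids, because a graph path around a void is longer than the geodesic across it. Budninskiy, Yin, Feng, Tong and Desbrun [6] proposed to unroll the path with a discrete connection and to measure the chord of the result. In this paper we determine how accurate their method is, and how accurate any method can be on such data.

### 1.1 Previous Work

**Graph-based methods.** Isomap uses lengths of shortest paths [5]. For a $\rho$-dense sample and a connectivity radius $r$, its relative error is $O(r^2+\rho^2/r^2)$ [3, 13], which is $O(\rho)$ for the best $r$.

**Reconstruction-based methods.** Arias-Castro and Chau [2] reach $O(\rho^2)$ by reconstructing the manifold. They show that this is optimal for $C^2$ manifolds, even flat ones, when only the covering radius $\rho$ is known. For $C^k$ manifolds and a sampling density bounded below, Aamari, Berenfeld and Levrard [1] obtain the rate $(\log n/n)^{k/d}$. These guarantees require a sample that covers the manifold, and their constants depend on its extrinsic curvature.

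**Connection-based methods.** Singer and Wu [12] proved that aligning local PCA frames approximates parallel transport. Building on this, Proposition 3 of [6] treats a Dijkstra path with $m$ edges of length $O(h)$ that lies within $\rho\gtrsim h$ of the geodesic. With PCA neighborhoods of radius $\varepsilon$, it gives
$$
|d_{\rm PTU}-d_g|=O\big(m^2(\varepsilon^3+h^3+h\kappa\rho^2)\big), \tag{1}
$$
with $\varepsilon$ in place of $\varepsilon^3$ near the boundary.

### 1.2 Shortcomings of the existing bound

In the usual regime $\varepsilon\asymp h$ and $m\asymp1/h$, the bound (1) is $h+\kappa\rho^2/h$ in the interior. For a fixed void, it deteriorates as samples are added. Near the boundary it is $1/h$. The authors of [6] note the quadratic dependence on $m$ and suggest that tighter bounds may exist. Moreover, (1) assumes that Dijkstra's algorithm returns a path near the geodesic, which can fail even without voids (Sec. 3.4).

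### 1.3 Overview and contributions

Our main bound (Proposition 2) concerns PTU without modification. In the regime above it compares with (1) as follows.

| Setting | Bound (1) | Proposition 2 |
|---|---|---|
| Interior, under the transport estimate used in [6] | $h+\kappa\rho^2/h$ | $h^2+\kappa\rho^2$ |
| Anywhere, including the rim of the sample | $1/h$ | $h\rho+\kappa\rho^2$ |

The second line uses only a bound on the second fundamental form. In both lines, the maximal deviation $\rho$ can be replaced by a root mean square deviation $\lambda$. We prove three further results.

- **Arbitrary paths.** The unrolled chord of any curve of length $\ell$ differs by at most $\kappa(\ell^3-L^3)/(3\pi^2)$ from the length $L$ of a geodesic with the same endpoints. The constant is optimal (Proposition 3).
- **Certified unfolding.** An estimator that selects its own path has error $O(\kappa\lambda^2+h\lambda)$, where $\lambda$ is the deviation of the *best* path in the graph (Propositions 4 and 5). The sample need not cover the manifold. Compared with the $\rho^2$ of [2], the quadratic term involves the intrinsic curvature and an average deviation.
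- **Optimality.** The rate $\kappa\lambda^2+h\lambda$ is minimax among all estimators, for every $\kappa$, including $\kappa=0$ (Proposition 6).

### 1.4 Notations and assumptions

Let $\mathcal M\subset\mathbb R^D$ be a smooth connected submanifold without boundary, of dimension $d\ge2$, with geodesic distance $d_g$. It includes the voids. The sampled region is an arbitrary part of $\mathcal M$ and may have a boundary. We choose the unit of length so that the second fundamental form satisfies $|\mathrm{II}(X,Y)|\le|X||Y|$. Sectional curvatures lie in $[-\kappa,\kappa]$, and by the Gauss equation we may take $\kappa\le2$.

Fix $A\ge4$. We assume that closed geodesic balls of radius $3A$ around the samples are compact, which is automatic if $\mathcal M$ is complete. The letter $C$ denotes absolute constants, and $C_A$ denotes constants depending only on $A$.

The input consists of:

- $n$ points of $\mathcal M$;
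- a graph $G$ whose edges join points at geodesic distance at most $h$;
- an orthonormal $D\times d$ frame $T_x$ at each point, such that the sine of the largest angle between its span and the tangent space is at most $\theta$.

We assume $\eta:=h+\theta\le1/2$.

A *polyline* is a walk $P=(x_0,\dots,x_m)$ in $G$ from $p=x_0$ to $q=x_m\ne p$, with $\Lambda:=mh\le A$. Given a minimizing geodesic $\gamma$ from $p$ to $q$, put
$$
r_s=d_g(x_s,\gamma),\qquad \lambda^2=\frac1m\sum_{s<m}(h+r_s)^2 .
$$
We say that $P$ *follows* $\gamma$ if $2(h+r_s)<\min(\iota,\kappa^{-1/2})$ for all $s$, where $\iota$ is the least injectivity radius along $\gamma$. Some condition on $\iota$ is necessary, as a path winding around a flat cylinder shows.

Since $|\mathrm{II}|\le1$, sectional curvatures are at most $1$ and geodesic loops have length at least $\pi$. Klingenberg's lemma then gives $\iota\ge\pi/2$. Hence $P$ follows $\gamma$ whenever all $h+r_s\le1/3$.

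## 2 Primer on PTU

### 2.1 PTU at a glance

Write $T_s=T_{x_s}$ and $e_s=x_{s+1}-x_s$, and let $R_s$ be the orthogonal polar factor of $T_s^\top T_{s+1}$. Starting from $Q_0=I$ and $\hat z_0=0$, PTU computes
$$
\hat z_{s+1}=\hat z_s+Q_sT_s^\top e_s,\qquad Q_{s+1}=Q_sR_s,\qquad d_{\rm PTU}(P)=|\hat z_m| .
$$
In [6], $P$ is a Dijkstra path and the values for its two orientations are averaged. Our error bounds apply to each orientation, hence to the average.

The frames come from local PCA. Suppose the $k$ neighbors of $x$ lie within geodesic distance $\varepsilon$, and the matrix $X$ of their offsets from $x$ has $d$-th singular value at least $\varsigma\sqrt k\,\varepsilon$. The normal part of $X$ has norm at most $\sqrt k\,\varepsilon^2/2$. A unit vector in the PCA space equals $Xw$ with $|w|\le1/(\varsigma\sqrt k\,\varepsilon)$. Thus $\theta\le\varepsilon/(2\varsigma)$, even for one-sided neighborhoods.

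### 2.2 Cartan development and its variation

Let $c:[0,T]\to\mathcal M$ be a Lipschitz curve with a parallel orthonormal frame $E(t)$. Its *development* is $z(t)=\int_0^tE^\top c'$, and its *chord* is $v=z(T)$.

Consider a family $H(a,t)$ of such curves, smooth in $a$, with a common initial point and frame. Set $u=E^\top\partial_tH$, $\xi=E^\top\partial_aH$ and $\Omega=E^\top\partial_aE$. The matrix $\Omega$ is skew, and $\xi$ and $\Omega$ vanish at $t=0$. Cartan's structure equations read, for almost every $t$,
$$
\partial_au=\partial_t\xi-\Omega u,\qquad \partial_t\Omega=\mathcal R(u,\xi), \tag{2}
$$
where $\mathcal R$ is the curvature tensor in the frame $E$. This calculus is classical; see [7, §6] and [8]. We use the standard bounds
$$
|\mathcal R(u,\xi)y|\le C\kappa|u||\xi||y|,\qquad |\mathcal R(u,y)y|\le\kappa|u||y|^2 .
$$
Integrating (2) in $t$, and then integrating by parts, gives
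$$
\partial_az(t)=\xi(t)-\int_0^t\Omega u,\qquad 
\partial_av=\xi(T)-\Omega(T)v+\int_0^T\mathcal R(u,\xi)z\,dt. \tag{3}
$$
A skew matrix applied to $v$ does not change $|v|$ to first order. So, if the endpoint is also fixed, the one-sided derivatives of $|v|$ satisfy
$$
\big|\partial_a|v|\big|\le\Big|\int_0^T\mathcal R(u,\xi)\,y\,dt\Big|
\quad\text{for any bounded measurable } y(t)\in z(t)+\mathbb Rv. \tag{4}
$$
Curvature thus acts on the chord length only through the distance from the curve to the chord. A related moment-arm identity, for changes of geodesic curvature in a model plane, appears in [10].

## 3 The Error of Parallel Transport Unfolding

### 3.1 Discrete parallel transport

Join consecutive vertices of $P$ by minimizing geodesics, of lengths $\ell_s\le h$. This gives a unit-speed curve $c$ of length $\ell\le\Lambda$. Let $E_s$ and $z_s$ be its frame and development at $x_s$, and put $w_s=\operatorname{dist}(z_s,[0,v])$.

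Replacing each $T_s$ by $T_sO_s$, with $O_s$ orthogonal, only multiplies all the $\hat z_s$ by $O_0^\top$. We may therefore assume that $S_s:=E_s^\top T_s$ is symmetric positive definite. With this choice, let $\mu=\max_s\|R_s-I\|$.

**Proposition 1.** *We have $\mu\le6\eta^2$, $\ \max_s|\hat z_s-z_s|\le\Lambda(\eta^2+m\mu)$, and*
$$
\big|d_{\rm PTU}(P)-|v|\big|\le\Lambda(\eta^2+5m^2\mu^2)+\mu\sum_{s<m}w_s. \tag{5}
$$

*Proof:* Write $T_s=E_sS_s+N_s$ with $N_s$ normal. Then $\|N_s\|\le\theta$ and $S_s^2=I-N_s^\top N_s$, so $\|S_s-I\|\le\theta^2$.

Parametrize the $s$-th edge by $t\in[0,\ell_s]$. The derivative $E'$ is normal and has norm at most $1$. Thus $\|E(t)-E_s\|\le t$. Since $E_s^\top E'=(E_s-E(t))^\top E'$, we also get $\|E_s^\top E(t)-I\|\le t^2/2$.

Let $a_s=z_{s+1}-z_s$, so that $e_s=\ell_s^{-1}\int_0^{\ell_s}E(t)a_s\,dt$. The preceding bounds give
$$
|T_s^\top e_s-a_s|\le\ell_s^3/6+\theta^2\ell_s+\theta\ell_s^2/2\le\eta^2\ell_s .
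$$
Next, $E_s^\top N_{s+1}=(E_s-E_{s+1})^\top N_{s+1}$ has norm at most $\theta h$, and so does $N_s^\top E_{s+1}$. Hence
$$
\|T_s^\top T_{s+1}-I\|\le h^2/2+2\theta h+3\theta^2\le3\eta^2 .
$$
The singular values of $T_s^\top T_{s+1}$ are then within $3\eta^2$ of $1$, so $\mu\le6\eta^2$. As $\|Q_s-I\|\le m\mu$, the bound on $|\hat z_s-z_s|$ follows. Also, $\hat z_m$ is within $\Lambda\eta^2$ of $\sum_sQ_sa_s$.

To estimate this sum, write $z_s=b_sv+y_s$, where $b_sv$ is the nearest point of $[0,v]$. Then $y_0=y_m=0$, and summation by parts gives
$$
\sum_sQ_sa_s=\tilde v-\sum_{s=1}^{m-1}(Q_s-Q_{s-1})y_s,\qquad \tilde v=\sum_s(b_{s+1}-b_s)Q_sv .
$$
The sum involving $y_s$ has norm at most $\mu\sum w_s$. If $v=0$ we are done.

Otherwise $b_0=0$, $b_m=1$ and $0\le b_s\le1$, so another summation by parts gives $|\tilde v-v|\le2m\mu|v|$. Projection onto a segment is 1-Lipschitz, so $|v|\sum|b_{s+1}-b_s|\le\Lambda$. Since $Q_s$ is orthogonal, $\langle v,Q_sv-v\rangle=-\frac12|Q_sv-v|^2$. Therefore $|\langle v,\tilde v-v\rangle|\le\frac12m^2\mu^2\Lambda|v|$, and
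$$
\big||\tilde v|^2-|v|^2\big|\le5m^2\mu^2\Lambda|v| .
$$
Dividing by $|\tilde v|+|v|$ proves (5). ∎

### 3.2 Unfolding near a geodesic

**Proposition 2 (main bound).** *If $P$ follows a minimizing geodesic, then*
$$
|d_{\rm PTU}(P)-d_g(p,q)|\le C(1+\kappa\Lambda^2)\big(\kappa\Lambda\lambda^2+m\mu\lambda\big)+\Lambda(\eta^2+5m^2\mu^2). \tag{6}
$$
*Moreover, $w_s\le2(h+r_s)+C\kappa\Lambda^2\lambda$ for $s<m$. In particular, if $\theta\le Ah$, then*
$$
|d_{\rm PTU}(P)-d_g(p,q)|\le C_A\,\Lambda\,(\kappa\lambda^2+h\lambda). \tag{7}
$$

*Proof:* Parametrize the geodesic $\gamma$ by arclength on $[0,L]$, and let $c(t_s)=x_s$. Set $\phi(t_s)=\min\{d_g(p,x_s),L\}$ and interpolate linearly. Then $|\phi'|\le1$, $\phi(0)=0$ and $\phi(\ell)=L$.

If $\gamma(\tau)$ is nearest to $x_s$, then $|\phi(t_s)-\tau|\le r_s$, because $\gamma$ is minimizing. Hence $d_g(c(t),\gamma(\phi(t)))\le2(h+r_s)$ on the $s$-th edge. Since $P$ follows $\gamma$, the field $Y(t)=\log_{\gamma(\phi(t))}c(t)$ is well defined and piecewise smooth. It vanishes at both ends and satisfies
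$$
\kappa|Y|^2\le1,\qquad \int|Y|\le2\Lambda\lambda,\qquad\int|Y|^2\le4\Lambda\lambda^2 .
$$

Let $H(a,t)=\exp_{\gamma(\phi(t))}(aY(t))$ for $a\in[0,1]$, so that $|\xi|=|Y|$. As a function of $a$, $J=\partial_tH$ is a Jacobi field with $|J''|\le|J|$ and $|J(0)|,|J(1)|\le1$. Thus $\max|J|\le1+\frac18\max|J|$, that is, $|u|\le8/7$. By (2), $\|\Omega\|\le C\kappa\Lambda\lambda$. By (3),
$$
|z(a,t)-z(0,t)|\le|Y(t)|+C\kappa\Lambda^2\lambda .
$$

At $a=0$ the development is straight: $z(0,t)=(\phi(t)/L)\,v(0)$, with $|v(0)|=L$. Consequently $y=z(a,t)-(\phi(t)/L)\,v(a)$ satisfies
$$
|y|\le|Y|+C\kappa\Lambda^2\lambda .
$$
At $a=1$ this gives the bound on $w_s$. Inserting the same $y$ in (4) and integrating over $a$ yields
$$
\big||v(1)|-L\big|\le C\kappa\int|Y|\big(|Y|+\kappa\Lambda^2\lambda\big)\le C(1+\kappa\Lambda^2)\kappa\Lambda\lambda^2 .
$$
Adding (5) proves (6). Finally, (7) follows from $\mu\le C_Ah^2$, $mh=\Lambda\le A$ and $\lambda\ge h$. ∎

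### 3.3 Unfolding arbitrary paths

The next result makes no assumption on the position of the path.

**Proposition 3.** *Let $c$ be a Lipschitz curve of length $\ell$ from $p$ to $q\neq p$, in a Riemannian manifold with sectional curvature in $[-\kappa,\kappa]$. Assume that the closed ball $\bar B(p,\ell)$ is compact. Then there is a geodesic from $p$ to $q$, homotopic to $c$ and of length $L\le\ell$, such that*
$$
\big||v(c)|-L\big|\le\frac{\kappa}{3\pi^2}\,(\ell^3-L^3). \tag{8}
$$
*The constant $1/(3\pi^2)$ cannot be reduced.*

*Proof:* We use an extremal argument in the style of Ekeland's principle [9]. Fix $\epsilon>0$ and let $F(x)=\kappa x^3/(3\pi^2)+\epsilon x$. Let $\mathcal K$ be the set of Lipschitz curves $\sigma$ from $p$ to $q$, homotopic to $c$, such that
$$
\big||v(\sigma)|-|v(c)|\big|\le F(\ell)-F(\operatorname{length}\sigma).
$$
This set contains $c$, and its members have length at most $\ell$.

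The function $|v|$ is continuous under uniform convergence of curves of bounded speed. To see this, join two close curves by short geodesics and apply (4) with $y=z$. By the Arzelà–Ascoli theorem and lower semicontinuity of length, $\mathcal K$ therefore has a shortest member $\sigma$. Parametrize it on $[0,1]$ with constant speed $L$.

Let $z$ and $v$ be the development and chord of $\sigma$. Put $y=z-tv$ and $N=\int|y'|^2$, and suppose that $N>0$. Consider $\sigma_a=\exp_\sigma(-aEy)$, for which $\xi=-y$ at $a=0$. By (2),
$$
\partial_a\int|u|^2\,\Big|_{a=0}=-2\int\langle u,y'\rangle=-2N .
$$
So $\operatorname{length}\sigma_a\le L-aN/L+o(a)$, and $F$ of the length decreases by at least
$$
a\,\big(\kappa LN/\pi^2+\epsilon N/L\big)+o(a).
$$
On the other hand, by (4) and Wirtinger's inequality, $|v|$ changes by at most
$$
a\kappa L\int|y|^2+o(a)\le a\kappa LN/\pi^2+o(a).
$$
For small $a>0$, the curve $\sigma_a$ thus lies in $\mathcal K$ and is shorter than $\sigma$, a contradiction. Hence $y=0$, so $\sigma$ is a geodesic and $|v(\sigma)|=L$. As $\epsilon\to0$, a subsequence of these geodesics converges, which proves (8).

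For sharpness, take the sphere or hyperbolic plane of curvature $K=\pm\kappa$. In Fermi coordinates the metric is $f(y)^2dt^2+dy^2$, with $f=1-Ky^2/2+O(y^4)$. Consider the curve $y=\epsilon\sin(\pi t/L)$, $0\le t\le L$, with $\beta:=KL^2/\pi^2<1$. Its developed velocity is $e^{i\vartheta}(f+iy')$, where $\vartheta'=-f'(y)$. Up to a constant, its argument is $\epsilon(\pi/L)(1-\beta)\cos(\pi t/L)+O(\epsilon^3)$. Therefore
$$
\ell-|v|\sim\frac{\epsilon^2\pi^2}{4L}(1-\beta)^2,\qquad \ell-L\sim\frac{\epsilon^2\pi^2}{4L}(1-\beta).
$$
So $(|v|-L)/(\ell-L)\to\beta$, and the ratio of the two sides of (8) tends to $1$. ∎

### 3.4 Discussion

**Comparison with (1).** In our notation, the interior transport estimate that [6] takes from [12] reads $R_sS_{s+1}=S_s+O(\varepsilon^3+h^3)$. Taking polar factors gives $\mu=O(\varepsilon^3+h^3)$. For $\theta=O(\varepsilon)$ and $\lambda=O(\rho)$, (6) then yields
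$$
|d_{\rm PTU}-d_g|=O\big(m(\varepsilon^3+h^3+h\kappa\rho^2)\big),
$$
with a constant depending on $A$. (If $m\mu>1$, use the trivial bound $\Lambda$.) This is (1) with $m$ in place of $m^2$, and it gives the first line of the table. The second line is (7).

**Comparison with Isomap.** Suppose $\theta\le Ah$ and $\ell$ is less than the injectivity radius at $p$, so that $L=d_g$ in (8). Each $z_s$ lies in the ellipsoid $|z|+|z-v|\le\ell$, whence $w_s\le\frac12\sqrt{\ell^2-|v|^2}$. Also $\ell-|v|\le C_A(\ell-d_g)$ by (8). Combining (5) and (8), every such polyline satisfies
$$
|d_{\rm PTU}-d_g|\le\frac{\kappa\ell^2}{\pi^2}(\ell-d_g)+C_A\big(h^2+h\sqrt{\ell-d_g}\big).
$$
Up to $O(h^2)$, the quantity $\ell-d_g$ is the error of Isomap on the same path. Unfolding multiplies it by at most $\kappa\ell^2/\pi^2$, apart from discretization.

**Dijkstra's path can be the wrong one.** Take a four-neighbor latitude–longitude grid on a band of the unit sphere. Choose two points at colatitude $\pi/4$ whose longitudes differ by $1$. Leaving their parallel by an angle $\alpha$ costs about $2\alpha$ and saves at most $\alpha$, so Dijkstra's path is the parallel. As $h\to0$, PTU tends to $2\sin(1/\sqrt8)\approx0.6925$. The true distance is $2\arcsin(\sin(\frac12)/\sqrt2)\approx0.6917$. Yet the grid contains staircase paths with $\lambda=O(h)$.

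## 4 Certified Unfolding

We now select the path from the data. Throughout this section, $\theta\le Ah$.

### 4.1 An error certificate

It was suggested in [6] that the gap between an unfolded path and its chord is a useful diagnostic. The following inequality turns this gap into a guarantee. It requires no closeness to a geodesic, and it holds across the cut locus.

**Proposition 4.** *For every polyline,*
$$
d_g(p,q)\le|v|+C_A\,\kappa\int_0^\ell\operatorname{dist}(z(t),[0,v])^2\,dt .
$$

The proof is in App. A.

### 4.2 Choosing the path

For a polyline $P$, define the computable quantities
$$
\hat w_s=\operatorname{dist}(\hat z_s,[0,\hat z_m]),\qquad \hat w^2=\frac1m\sum_{s<m}(h+\hat w_s)^2 .
$$
Minimizing over all polylines from $p$ to $q$, set
$$
\hat d(p,q)=\min_P\ \Big[d_{\rm PTU}(P)+C_0\,\Lambda\,(\kappa\hat w^2+h\hat w)\Big]. \tag{9}
$$

**Proposition 5.** *There is a constant $C_0$, depending only on $A$, such that for every polyline $P$ that follows a minimizing geodesic from $p$ to $q$,*
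$$
0\le\hat d(p,q)-d_g(p,q)\le C_A\,\Lambda(P)\,\big(\kappa\lambda(P)^2+h\lambda(P)\big).
$$
*For fixed $d$ and $A$, one can compute $\hat d$ to within $C_Ah^2$ in time polynomial in $n$, $D$ and $1/h$.*

*Proof:* For any polyline, let $w^2=\frac1m\sum_{s<m}(h+w_s)^2$. Proposition 1 gives $|\hat w_s-w_s|\le C_Ah$. Since $w,\hat w\ge h$, these two numbers agree up to a factor $C_A$. By (5), $|d_{\rm PTU}-|v||\le C_A\Lambda hw$. The integral in Proposition 4 is at most $\Lambda w^2$. So, for $C_0$ large enough, every candidate in (9) is at least $d_g$.

If $P$ follows a minimizing geodesic, Proposition 2 gives $w\le C_A\lambda$. Together with (7), this proves the upper bound.

For the computation, track the two ends of the chord in the current frame:
$$
\alpha_s=-Q_s^\top\hat z_s,\qquad \beta_s=Q_s^\top(\hat z_m-\hat z_s).
$$
Crossing an edge applies to both points the isometry $x\mapsto R_s^\top(x-T_s^\top e_s)$, which depends only on that edge. Moreover $\hat w_s=\operatorname{dist}(0,[\alpha_s,\beta_s])$ and $d_{\rm PTU}=|\alpha_m|$.

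Fix a grid of covering radius $h^3$ in $\mathbb R^d$. Start from $\alpha_0=0$ and every grid point $\beta_0$ of norm at most $A+1$, and round to the grid after each edge. For each state $(s,x_s,\alpha_s,\beta_s)$, keep the least accumulated value of $\sum(h+\hat w_s)^2$. Accept a run of $m$ steps if $|\beta_m|\le(m+1)h^3$.

Isometries do not amplify rounding errors. Hence every polyline has an accepted run, and every accepted run reproduces $d_{\rm PTU}$ and all $\hat w_s$ of its polyline to within $3(m+1)h^3\le C_Ah^2$. There are $O(nh^{-6d-1})$ states per source point. ∎

**A single void.** Let $\mathcal M$ be compact, with $A$ large compared to its diameter. Suppose the sample is $h/4$-dense outside one empty ball of small radius $\rho\ge h$, and $G$ joins all pairs within distance $h$. Divert the geodesic along the boundary of the ball and pass to nearby samples. All but $O(\rho/h)$ vertices have $r_s=O(h)$, and the others have $r_s=O(\rho)$. Thus $\Lambda\lambda^2=O(\rho^3+h^2)$, and the error of $\hat d$ is
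$$
O(\kappa\rho^3+h\rho^{3/2}+h^2)=O(\rho^3+h^2).
$$
The covering-radius bound of [2] gives $O(\rho^2)$ here.

### 4.3 Optimality

Let $\mathcal C(h,\lambda_0,\kappa)$ be the class of manifolds and inputs of Sec. 1.4, with $\theta\le Ah$, in which every two samples are joined by some polyline that follows a minimizing geodesic with $\lambda\le\lambda_0$.

**Proposition 6.** *Let $D\ge d+4$. There are constants $c_1,C_1>0$, depending only on $A$ and $d$, such that for all $\kappa\in[0,2]$ and $C_1h\le\lambda_0\le c_1$,*
$$
c_1(\kappa\lambda_0^2+h\lambda_0)\ \le\ \inf_{\tilde d}\ \sup_{\mathcal C(h,\lambda_0,\kappa)}\ \max_{p,q}\,|\tilde d(p,q)-d_g(p,q)|\ \le\ C_1(\kappa\lambda_0^2+h\lambda_0).
$$
*The infimum is over all functions of the input.*

The upper bound is Proposition 5, and the lower bound is proved in App. B. The examples there satisfy $\max_s(h+r_s)\le\lambda_0$. Thus (7) is also optimal under a uniform tube hypothesis, as used in [6].

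## 5 Conclusions

Along a path close to the geodesic, PTU has the best possible worst-case order of accuracy. Along any other path, its error is governed by the sharp inequality (8). Minimizing a certificate attains the optimal rate without knowing which path is good.

Our results concern noise-free points, and (9) uses an upper bound on $\kappa$. On smoother manifolds without voids, the estimators of [1] are of higher order. The certificate is cheap to evaluate on any one path, but our exact search is too expensive for practice. It remains open whether the rate of Proposition 5 can be reached at the cost of Dijkstra's algorithm.

## A Proof of Proposition 4

In this appendix, all constants may depend on $A$. Let $z_0(t)$ be the point of $[0,v]$ nearest to $z(t)$, and set
$$
y=z-z_0,\qquad L=|v|,\qquad I_1=\int|y|,\qquad I_2=\int|y|^2 .
$$
Note that $I_1^2\le AI_2$ and $I_2\le AI_1$.

**Straightening the development.** For $a\in[0,1]$, let $H(a,\cdot)$ be the curve from $p$ whose development is $z_a=z_0+ay$. Its speed is at most $1$, so it exists and stays in $\bar B(p,A)$. Denote its endpoint by $q_a$. Then $q_1=q$, while $H(0,\cdot)$ moves along a geodesic $\gamma:[0,1]\to\mathcal M$ of length $L$ from $p$ to $q_0$. Also $\gamma'(1)=E(0,\ell)v$.

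By (3), $\xi(t)=y(t)+\int_0^t\Omega u$. By (2),
$$
\|\Omega(t)\|\le C\kappa I_1+C\kappa\int_0^t\|\Omega\| .
$$
Gronwall's lemma gives $\|\Omega\|\le C\kappa I_1$, and so $|\xi|\le|y|+C\kappa I_1$.

The chord is $v$ for every $a$, so (3) also gives $\xi(\ell)=\Omega(\ell)v-\int\mathcal R(u,\xi)z_a$. Since $z_0\in[0,v]$, and $\Omega$ and $\mathcal R(u,\xi)$ are skew,
$$
|\xi(\ell)|\le\delta:=C\kappa(LI_1+I_2),\qquad|\langle v,\xi(\ell)\rangle|\le C\kappa LI_2 . \tag{10}
$$
In particular $\delta\le C\kappa I_1$ and $\delta^2\le C\kappa I_2$.

**Motion of the endpoint.** Since $|\mathrm{II}|\le1$, we have $\|\partial_aE(a,\ell)\|\le\|\Omega\|+\delta\le C\kappa I_1$. From $q-q_0=\int_0^1E(a,\ell)\,\xi(a,\ell)\,da$ and (10),
$$
|\langle\gamma'(1),q-q_0\rangle|\le C\kappa LI_2+CL\kappa I_1\delta\le C\kappa LI_2 .
$$
Write $q=\exp_{q_0}\zeta$ with $|\zeta|=d_g(q_0,q)\le\min(\delta,2A)$. Then $|q-q_0-\zeta|\le\delta^2/2$, so $|\langle\gamma'(1),\zeta\rangle|\le C\kappa LI_2$. Also $\delta^2\le C\kappa LI_2+C\kappa^2I_2^2$. Therefore
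$$
|\gamma'(1)+\zeta|\le L+C\kappa I_2 .
$$

**A short curve from $p$ to $q$.** Extend $\zeta$ to a parallel field along $\gamma$, and let $\sigma(a,r)=\exp_{\gamma(r)}(ar\zeta)$. This stays in $\bar B(p,3A)$. As a function of $a$, $J=\partial_r\sigma$ is a Jacobi field with $J(0)=\gamma'$, $J'(0)=\zeta$ and $|J''|\le\kappa|\zeta|^2|J|$. Hence $|J(1)|\le|\gamma'+\zeta|+C\kappa|\zeta|^2$. The curve $\sigma(1,\cdot)$ joins $p$ to $q$, so
$$
d_g(p,q)\le|\gamma'(1)+\zeta|+C\kappa\delta^2\le L+C\kappa I_2 . \qquad∎
$$

## B Proof of the lower bound in Proposition 6

We construct two manifolds with the same input and different distances. The embedding uses a fast spiral, as in Nash [11], whose period equals the sampling step.

**Two metrics.** Let $\delta=1/\lceil2/h\rceil$. Let $\epsilon>0$ be a small constant depending on $A$, and let $k\in[h,\epsilon]$ be chosen below. Take a smooth $\psi$ with $0\le\psi''\le1$, with $\psi=0$ on $[-2\delta,\infty)$, and with $\psi''=1$ on $(-\infty,-3\delta]$. On the square $U=(-10A,10A)^2$, consider the metrics $g_j=f_j(y)^2dt^2+dy^2$, where
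$$
f_0=1+ky,\qquad f_1=f_0-\epsilon\delta(3\delta-y)-\epsilon\kappa\psi(y).
$$
For small $\epsilon$ we have $0.9\le f_j\le1.1$. The curvature $-f_j''/f_j$ is zero for $j=0$ and lies in $[0,\kappa]$ for $j=1$.

**Two embeddings.** Fix a smooth cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. On $|y|\le2\delta$,
$$
f_0^2-f_1^2=\epsilon\delta(3\delta-y)(f_0+f_1)\asymp\epsilon\delta^2 .
$$
Thus $b(y)=\chi(y/\delta)\sqrt{f_0^2-f_1^2}$, extended by zero, is smooth. It satisfies $|b^{(\nu)}|\le C\sqrt\epsilon\,\delta^{1-\nu}$ for $\nu=0,1,2$. Define
$$
\varrho_j=10\sqrt{f_j^2-\tfrac14-(1-j)b^2},\qquad \zeta_j(y)=\int_0^y\sqrt{1-\varrho_j'^2-(\delta b'/2\pi)^2},
$$
$$
\Phi_j(t,y)=\Big(\frac t2,\ \ \varrho_j(y)\,e^{it/10},\ \ \frac{\delta\,b(y)}{2\pi}\,e^{2\pi i(1-j)t/\delta},\ \ \zeta_j(y)\Big)\in\mathbb R\times\mathbb C^2\times\mathbb R .
$$
Differentiation shows that $\Phi_j$ induces $g_j$. The first and last coordinates determine $(t,y)$, so $\Phi_j$ is an embedding.

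We have $|\partial_t^2\Phi_j|\le0.1+C\sqrt\epsilon$, and the other second derivatives are at most $C_A\sqrt\epsilon$. Hence $|\mathrm{II}|\le1$ for small $\epsilon$. Let $\mathcal M_j=\Phi_j(U)\times\mathbb R^{d-2}\subset\mathbb R^{d+4}$.

**A common input.** On $|y|\le\delta$ we have $\varrho_0=\varrho_1$ and $\zeta_0=\zeta_1$. So $\Phi_0=\Phi_1$ there whenever $t\in\delta\mathbb Z$. Take as sample the common image of the lattice
$$
\big(\delta\mathbb Z\cap[0,1]\big)\times\{0,\delta\}^{d-1},
$$
and let $G$ join lattice neighbors. Edges have length at most $1.1\delta\le h$ in both metrics. At the samples, $\partial_y\Phi_0=\partial_y\Phi_1$ and $|\partial_t\Phi_0-\partial_t\Phi_1|=b\le C\sqrt\epsilon\,\delta$. The tangent frames of $\mathcal M_0$ therefore have $\theta\le h$ on both manifolds. Closed balls of radius $3A$ around the samples are compact.

**Membership in the class.** For small $h$, any two samples are joined by a monotone lattice path with $\Lambda\le3$. A minimizing geodesic between them has length at most $2$, and its $y$-coordinate obeys
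$$
|y''|\le|f_j'|/f_j\le C(k+\delta+\epsilon|y|).
$$
For small $\epsilon$ this gives $\max|y|\le C(k+\delta)$. Its $t$-coordinate takes every value between those of the endpoints, and its remaining coordinates stay in $[0,\delta]$. Hence $h+r_s\le C_2(k+h)$ along the lattice path, with $C_2=C_2(d)$.

Choose $k=\lambda_0/(2C_2)$. For suitable $c_1$ and $C_1$ we have $h\le k\le\epsilon$ and $h+r_s\le\lambda_0\le1/3$. Both manifolds, with this input, then belong to $\mathcal C(h,\lambda_0,\kappa)$.

**The distances differ.** Let $p$ and $q$ be the samples with $t=0$ and $t=1$, and all other coordinates zero. Let $d_j$ be their distance in $\mathcal M_j$. The metric $g_0$ is Euclidean in polar coordinates, with radius $1/k+y$ and angle $kt$. Its minimizing geodesic is therefore the straight chord
$$
y(t)=\frac1k\left(\frac{\cos(k/2)}{\cos(k(t-1/2))}-1\right).
$$
For small $k$, it satisfies $y\le0$ and $|y'|\le1$ on $[0,1]$, and $y\le-k/20$ on $[\frac14,\frac34]$. Along it, $f_1\le f_0$. Measuring this curve in $g_1$ gives
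$$
d_0-d_1\ge\frac12\int_0^1(f_0-f_1)(y(t))\,dt\ge\frac\epsilon4\left(\frac{\delta k}{20}+\frac\kappa2\Big(\frac k{20}-3\delta\Big)_+^2\right).
$$
If $k\ge120\delta$, the last square is at least $(k/40)^2$. Otherwise $\kappa k^2\le240\,\delta k$. In both cases $d_0-d_1$ is at least a positive constant times $\kappa\lambda_0^2+h\lambda_0$. An estimator returns the same value on both manifolds, so it errs by at least $(d_0-d_1)/2$ on one of them. ∎
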